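\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\nm}{\mathrel{|\!\sim}}
\newcommand{\nnm}{\mathrel{|\!\not\sim}}
\newcommand{\Hy}{\mathcal H}
\newcommand{\Fm}{\mathrm{Fm}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Leave-one-out monotonicity in data-driven reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rule (UMO) of Baldi, Corsi and Hosni says that a conclusion which survives the deletion of any one datum survives the addition of any one datum. We ask which consequence relations obey it, assuming that there are finitely many hypotheses and that each may itself be reported as a datum. Under two mild conditions, met by every finite-valued degree of rejection, the rule holds exactly when each least rejected hypothesis is certified by a pairing of the data. Moreover, the rule forces the hypotheses to form a graph, and inference to minimise a sum of distances in it. With three or more hypotheses, no finite-valued degree validates the rule once their negations are also data. For the median on a proper geodesic space, the rule characterises hyperconvexity.
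\end{abstract}
\maketitle

\section{Introduction and motivation}

A common check on an empirical finding is to leave out each observation in turn and see whether the finding stands. Baldi, Corsi and Hosni \cite{BCH} isolate a rule of inference, (UMO), which turns this check into a guarantee: if the finding stands, then the next observation will not upset it either. They put the rule forward for one particular way of measuring how far data reject hypotheses.

This paper asks the converse question. \emph{What must a method of data-driven inference be like, if it is to obey the rule?} Although (UMO) mentions neither numbers nor geometry, we shall see that it produces both.

\subsection{Degrees of rejection}
We recall the setting of \cite{BCH}. There is a finite set $\Hy$ of hypotheses, and a formula $T$ saying that exactly one of them is true. Conclusions come from the propositional language $\Fm_\Hy$ over $\Hy$. Premisses are finite multisets of formulas from a data language $\Fm_{\mathcal D}$. We write multisets additively, so $N\Delta+\delta$ consists of $N$ copies of $\Delta$ and one of $\delta$. Hypotheses are denoted by $x,y,u,v,\dots$, and data by lowercase Greek letters.

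A \emph{degree of rejection} assigns values $r_\Delta(x)\in[0,\infty]$ so that: logically stronger data reject at least as much; $r_\delta(x)=0$ if $T,x\models\delta$; $r_\delta(x)>0$ if $T,\delta\models\neg x$; and $r_\Delta(x)=\sum_{\delta\in\Delta}r_\delta(x)$ whenever $r_\Delta(x)$ is finite. A formula is an \emph{RJ-consequence} of $\Delta$ if it follows, modulo $T$, from every hypothesis of least finite degree.

The \emph{counting} degree is the number of data in $\Delta$ which contradict $x$. In an Ulam--R\'enyi game with $m$ lies, counts above $m$ are made infinite, and so are all counts once that of the true hypothesis exceeds $m$. This gives the $uRJ$-consequence of \cite{BCH}.

\subsection{The rule (UMO)}
The rule reads
\[
\frac{\Delta\nm\psi\qquad \Delta-\gamma\nm\psi\ \text{ for every }\gamma\in\Delta}{\Delta+\delta\nm\psi}\quad(\mathrm{UMO}).
\]
It is asserted for $uRJ$-consequence in \cite[Proposition 7]{BCH}. That assertion needs a correction.

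\begin{example}\label{ex:fail}
Let $\Hy=\{x,y,z\}$ and $m\ge2$. Each of the multisets $x+y$, $x$ and $y$ has $\neg z$ as a $uRJ$-consequence. But under $x+y+z$ all three hypotheses have degree $2$, so $\neg z$ does not follow.
\end{example}

The argument in \cite{BCH} deletes a datum so that the newcomer draws level with one former leader. The example shows that the same deletion may put another leader ahead. Elsewhere the rule does hold.

\begin{example}\label{ex:veto}
Take the counting degree, and allow only data of the form $\neg x$. If $u$ is least rejected by $\Delta+\delta$ but not by $\Delta$, then its count under $\Delta$ exceeds the minimum by one. Deleting one copy of $\neg u$ makes it least rejected, so (UMO) holds. The completeness proof in \cite{BCH} applies (UMO) only to such data.
\end{example}

\begin{example}\label{ex:tree}
Let the hypotheses be the vertices of a tree. Let each datum assert that the truth lies in some subtree, and reject each vertex by its distance from that subtree. For a component $B$ of the tree minus $u$, let $i(B)$ count the data inside $B$, and $o(B)$ those disjoint from $B$. Stepping from $u$ into $B$ changes the degree by $o(B)-i(B)$, and the degree is convex along paths. So $u$ is least rejected exactly when $i(B)\le o(B)$ for all $B$.

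If this holds for $\Delta+\delta$ but not for $\Delta$, then under $\Delta$ some $B$ has $i(B)=o(B)+1$. Every other component $B'$ has $i(B')\le o(B)=i(B)-1\le o(B')-1$. Deleting one datum inside $B$ thus makes $u$ least rejected, and (UMO) holds.
\end{example}

\begin{example}\label{ex:cube}
Let $\Hy=\{0,1\}^3$, and let a datum $x$ reject $u$ by their Hamming distance. The multiset $110+101+011$ excludes $000$, and so do any two of its members. Adding the datum $000$ ties all eight hypotheses, so (UMO) fails.
\end{example}

\subsection{Plan of the paper}
Section \ref{sec:regular} defines regular consequence relations, a class which presupposes no numerical degrees. Section \ref{sec:umo} draws out the effects of (UMO) on them. It ends with our main result, Theorem \ref{thm:main}, which characterises and represents the regular relations satisfying the rule. Section \ref{sec:cont} treats continuous spaces of hypotheses, and Section \ref{sec:conclusion} discusses related work. The longer proofs are in the Appendix.

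\section{Regular consequence relations}\label{sec:regular}

A \emph{repertoire} is a finite set $E\subseteq\Fm_{\mathcal D}$ with $\Hy\subseteq E$. It lists the possible outcomes of experiments. The inclusion says that any hypothesis may be reported, rightly or wrongly, to be the true one. The other members of $E$ are arbitrary. From now on all premisses, including those in (UMO), are multisets over $E$.

Suppose that the consequences of each $\Delta$ form a consistent, deductively closed subset of $\Fm_\Hy$ containing $T$. Then
\[
L(\Delta)=\{x\in\Hy:\Delta\nnm\neg x\}
\]
is nonempty, and $\Delta\nm\psi$ exactly when $T,x\models\psi$ for all $x\in L(\Delta)$. We call $[\delta]=L(\delta)$ the \emph{extent} of the datum $\delta$.

\begin{definition}
Such a relation is \emph{regular} if, for all $x\in\Hy$ and all $\Delta,\Gamma$:
\begin{description}
\item[\rm(REF)] $L(x)=\{x\}$;
\item[\rm(POOL)] if $L(\Delta)\cap L(\Gamma)\neq\emptyset$, then $L(\Delta+\Gamma)=L(\Delta)\cap L(\Gamma)$;
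\item[\rm(REP)] $L(N\Delta+\Gamma)\subseteq L(\Delta)$ for all sufficiently large $N$.
\end{description}
\end{definition}

(POOL) says that pooling two studies with compatible conclusions conjoins those conclusions. It implies $L(N\Delta)=L(\Delta)$ for $N\ge1$. (REP) says that enough replication outweighs any fixed body of data. With (REF) it implies $L(\emptyset)=\Hy$. These two conditions are Young's consistency and continuity axioms for voting rules \cite{Young}.

\begin{proposition}\label{prop:regular}
If a degree of rejection is finite on all multisets over $E$, then its RJ-consequence is regular.
\end{proposition}
\begin{proof}
Here $L(\Delta)=\argmin r_\Delta$. We have (REF) because $r_x$ vanishes only at $x$, and (POOL) by additivity. For (REP), if $u\notin L(\Delta)$ then $N(r_\Delta(u)-\min r_\Delta)$ eventually exceeds $\max r_\Gamma$.
\end{proof}

Call such a degree \emph{finite-valued}. The likelihood and p-value degrees of \cite{BCH} are of this kind. Taking $\psi=\neg u$, we see that (UMO) is equivalent to
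\begin{equation}\label{del}
u\in L(\Delta+\delta)\ \Longrightarrow\ u\in L(\Delta)\ \text{ or }\ u\in L(\Delta-\gamma)\text{ for some }\gamma\in\Delta.\tag{DEL}
\end{equation}

\section{Regular consequence under (UMO)}\label{sec:umo}

Syntax plays no part in the proofs. So let a \emph{system} consist of finite sets $\Hy\subseteq E$ and a map $L$ from multisets over $E$ to nonempty subsets of $\Hy$, satisfying (REF), (POOL), (REP) and \eqref{del}. Throughout, $N$ is a sufficiently large integer.

\subsection{Valid principles}
Write $I(x,y)=L(x+y)$. A \emph{median} of three hypotheses $x,y,z$ is a member of $I(x,y)\cap I(y,z)\cap I(x,z)$. A set $S\subseteq E$ is \emph{free at $u$} if $u\notin L(\alpha+\beta)$ for all $\alpha,\beta\in S$, equal or not.

\begin{lemma}\label{lem:basic}
The following hold in every system.
\begin{enumerate}
\item[(a)] If $u\in L(\Delta+\Gamma)$, then $u\in L(\Delta')$ for some $\Delta'$ obtained from $\Delta$ by at most $|\Gamma|$ deletions.
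\item[(b)] If $u\in L(\Delta)$ and $\Delta\ne\emptyset$, then $u\in L(\alpha+\beta)$ for some $\alpha,\beta\in\Delta$, possibly equal.
\item[(c)] $L(\alpha+\beta)$ meets $[\alpha]$. In particular, $u\in L(u+\beta)$.
\item[(d)] If $u\in L(\alpha+\beta)$ and $v\in L(\alpha+u)$, then $v\in L(\alpha+\beta)$ and $u\in L(v+\beta)$.
\item[(e)] Any three hypotheses have a median.
\item[(f)] If $S\ne\emptyset$ is free at $u$, then $\bigcap_{\alpha\in S}L(\alpha+u)$ contains some $v\ne u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use \eqref{del} to remove the members of $\Gamma$ one at a time. Each step costs at most one member of $\Delta$. For (b), apply \eqref{del} until one or two data remain.

For (c), the set $L(N(\alpha+\beta)+\alpha)$ lies in $L(\alpha+\beta)$ by (REP). It lies in $[\alpha]$ by (a) with $\Gamma=N\beta$.

For (d), group $\alpha+\beta+u+v$ in two ways. By (c), $u\in L(\alpha+\beta)\cap L(u+v)$ and $v\in L(\alpha+u)\cap L(v+\beta)$. By (POOL) the two intersections coincide.

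For (e), take $m\in L(x+y+z)$. By \eqref{del} and (c), $m\in I(x,y)\cup\{x,y\}=I(x,y)$, and similarly for the other pairs.

For (f), put $\Pi=S+|S|u$, so that $L(\Pi)=\bigcap_{\alpha\in S}L(\alpha+u)$. Take $v\in L(N\Pi+S)\subseteq L(\Pi)$. Removing the $N|S|$ copies of $u$ by (a), we get $v\in L(\Delta')$ for a nonempty multiset $\Delta'$ over $S$. By (b), $v\neq u$.
\end{proof}

We refer to these facts simply as (a)--(f). Our next tool treats a datum $\alpha$ as certain, by replicating it. If $N>|\Delta|$, then $L(N\alpha+\Delta)\subseteq[\alpha]$ by (a). By (POOL) this set does not depend on $N$, and we denote it by $L_\alpha(\Delta)$. Again by (POOL),
\begin{equation}\label{restr}
L_\alpha(\Delta)=[\alpha]\cap L(j\alpha+\Delta)\quad\text{for any $j\ge0$ making the right side nonempty.}
\end{equation}
So (c) gives $L_\alpha(\beta)=[\alpha]\cap L(\alpha+\beta)$, and $L_\alpha(\beta+w)=[\alpha]\cap L(\beta+w)$ for $w\in[\alpha]$.

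\begin{lemma}\label{lem:restr}
$L_\alpha$ is a system with hypotheses $[\alpha]$ and data $E$. Moreover,
\begin{equation}\label{gate}
L_\alpha(\beta)\cap L(\beta+w)\neq\emptyset\quad\text{for all }\beta\in E\text{ and }w\in[\alpha].
\end{equation}
\end{lemma}
\begin{proof}
(REF) follows from \eqref{restr}. (POOL) and \eqref{del} are inherited, since doubling $N$ or lowering it by one changes nothing. For (REP), if $K$ is large then $L(K(N\alpha+\Delta)+\Gamma)\subseteq L_\alpha(\Delta)\subseteq[\alpha]$. By \eqref{restr} the first of these sets is $L_\alpha(K\Delta+\Gamma)$. Finally, \eqref{gate} is (c) for the system $L_\alpha$.
\end{proof}

\subsection{The graph of hypotheses}
Join distinct hypotheses $x,y$ by an edge when $x+y\nm x\lor y$, that is, when $I(x,y)=\{x,y\}$. Call the resulting graph $G$. Let $d$ be its path distance, extended to sets by taking minima, and put $\rho_\alpha(u)=d(u,[\alpha])$.

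\begin{proposition}\label{prop:graph}
In every system $G$ is connected and bipartite, and $I(x,y)$ consists of the vertices on shortest paths from $x$ to $y$. Moreover, $L(\alpha+\beta)=\argmin(\rho_\alpha+\rho_\beta)$ for all $\alpha,\beta\in E$.
\end{proposition}

The proof is in the Appendix. It settles inference from two premisses, and we now reduce the general case to this one.

\subsection{Pairings}
\begin{definition}
A multiset $\Delta=\delta_1+\dots+\delta_k$ is \emph{paired at $u$} if there is a permutation $\sigma$ with $u\in L(\delta_i+\delta_{\sigma(i)})$ for every $i$. We call $\delta_{\sigma(i)}$ the \emph{partner} of $\delta_i$.
\end{definition}

The pairs add up to $2\Delta$. So for any regular relation, if $\Delta$ is paired at $u$ then
\begin{equation}\label{inter}
u\in L(\Delta)=\bigcap_iL(\delta_i+\delta_{\sigma(i)}).
\end{equation}
For $S\subseteq E$, let $\Delta(S)$ count the members of $\Delta$ in $S$, and let $S^u$ be the set of $\beta\in E$ with $u\in L(\alpha+\beta)$ for some $\alpha\in S$. By Hall's marriage theorem, $\Delta$ is paired at $u$ if and only if
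\begin{equation}\label{hall}
\Delta(S)\le\Delta(S^u)\quad\text{for all }S\subseteq E.
\end{equation}

\begin{proposition}\label{prop:pair}
In every system, each multiset $\Delta$ is paired at each $u\in L(\Delta)$.
\end{proposition}

This is the heart of the matter, and is proved in the Appendix. In outline, a minimal counterexample contains a datum with no possible partner. By (f) and an induction through the systems $L_\alpha$, this can only happen if three extents meet pairwise but have no common point. Example \ref{ex:veto} shows that (UMO) alone allows such triples. They are ruled out by using hypotheses as data.

We also need a standard fact of linear programming.

\begin{lemma}\label{lem:lp}
Let $c$ be a symmetric function on $E\times E$. Suppose $f\in\mathbb R^E$ minimises $\sum_{\delta\in\Delta}f(\delta)$ subject to $f(\alpha)+f(\beta)\ge c(\alpha,\beta)$ for all $\alpha,\beta$. For $S\subseteq E$, let $S'$ consist of those $\beta$ for which equality holds with some $\alpha\in S$. Then $\Delta(S)\le\Delta(S')$.
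\end{lemma}
\begin{proof}
If equality holds for $\alpha,\beta$, then $1_S(\alpha)\le1_{S'}(\beta)$ and $1_S(\beta)\le1_{S'}(\alpha)$. So $f+\varepsilon(1_{S'}-1_S)$ is feasible for small $\varepsilon>0$, and minimality gives the claim.
\end{proof}

\subsection{A representation result for (UMO)}

\begin{theorem}\label{thm:main}
For a regular consequence relation on a repertoire $E\supseteq\Hy$, the following are equivalent.
\begin{enumerate}
\item The relation satisfies \emph{(UMO)}.
\item For all $\Delta$ and $u$, we have $\Delta\nnm\neg u$ if and only if $\Delta$ is paired at $u$.
\item There is a connected graph on $\Hy$, with distance $d$, such that
\[
L(\Delta)=\argmin_{u\in\Hy}\sum_{\delta\in\Delta}d(u,[\delta])\quad\text{for all }\Delta,
\]
and every vertex of the polyhedron
\[
P=\{f\in\mathbb R^E: f(\alpha)+f(\beta)\ge d([\alpha],[\beta])\text{ for all }\alpha,\beta\in E\}
\]
has the form $f_u=(d(u,[\delta]))_{\delta\in E}$ for some $u\in\Hy$.
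\end{enumerate}
The graph in \emph{(3)} is unique.
\end{theorem}
\begin{proof}
(1) $\Rightarrow$ (2) is Proposition \ref{prop:pair} together with \eqref{inter}.

(2) $\Rightarrow$ (1). Let $\sigma$ pair $\Delta+\delta$ at $u$, and consider the cycle of $\sigma$ through $\delta$. If its length is odd, delete $\delta$. If it is even, delete $\delta$ and its partner. An even number of members of the cycle remain, and we match them consecutively. The resulting multiset is paired at $u$, which gives \eqref{del}.

(1) $\Rightarrow$ (3). Take the graph $G$. Given $\Delta$, let $\sigma$ pair it at some $u\in L(\Delta)$. By Proposition \ref{prop:graph}, $u$ minimises each function $\rho_{\delta_i}+\rho_{\delta_{\sigma(i)}}$. So the minimisers of their sum are their common minimisers, which by \eqref{inter} form $L(\Delta)$. Also $f_u\in P$, and for each $f\in P$,
\[
2\sum_if_u(\delta_i)=\sum_id([\delta_i],[\delta_{\sigma(i)}])\le2\sum_if(\delta_i).
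\]
The recession cone of $P$ is the nonnegative orthant. Hence each vertex is the unique minimiser of a linear form with positive integer coefficients. Reading those coefficients as a multiset $\Delta$, we see that the vertex is some $f_u$.

(3) $\Rightarrow$ (2). Every $f_u$ lies in $P$, with equality for $\alpha,\beta$ exactly when $u\in L(\alpha+\beta)$. The form $\sum_{\delta\in\Delta}f(\delta)$ attains its minimum over $P$ at a vertex, and therefore at $f_u$ for every $u\in L(\Delta)$. Lemma \ref{lem:lp} now gives \eqref{hall}.

Finally, in any graph as in (3), distinct $x,y$ are adjacent exactly when $L(x+y)=\{x,y\}$.
\end{proof}

So a regular relation obeying (UMO) is determined by its two-premiss fragment, and is given by integer distances. Condition (3) also replaces the infinitely many instances of the rule by a finite test on the graph and the extents. When $E=\Hy$, the test says that the hypotheses include all the vertices of their tight span, in the sense of Dress \cite{Dress}.

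The failure in Example \ref{ex:fail} cannot be cured by weighting the answers differently, even if the only questions are ``Is $x$ the true hypothesis?''.

\begin{corollary}\label{cor:no}
For a regular relation satisfying \emph{(UMO)}, extents which meet pairwise have a common point. Hence, if $|\Hy|\ge3$ and $E$ contains $x$ and $\neg x$ for all $x\in\Hy$, no finite-valued degree of rejection validates \emph{(UMO)}.
\end{corollary}
\begin{proof}
Let $\Delta$ list the data in question, and take $u\in L(\Delta)$. Each $\alpha\in\Delta$ has a partner $\beta$, and $u\in L(\alpha+\beta)=[\alpha]\cap[\beta]$. For the second claim, any finite-valued degree gives $[\neg x]=\Hy\setminus\{x\}$. These sets meet pairwise but have no common point.
\end{proof}

The rule also constrains the numerical values of a degree.

\begin{corollary}
If a finite-valued degree $r$ validates \emph{(UMO)} on a repertoire $E$, then $(x,y)\mapsto r_x(y)$ is a metric on $\Hy$, and $r_\delta(u)=\min r_\delta+\min_{x\in[\delta]}r_x(u)$ for all $\delta\in E$ and $u\in\Hy$.
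\end{corollary}
\begin{proof}
By (c), $x,y\in L(x+y)$, so $r_y(x)=r_x(y)\le r_x(w)+r_y(w)$ for all $w$. Likewise $u\in L(\delta+u)$ gives $r_\delta(u)\le r_\delta(x)+r_u(x)$ for all $x\in[\delta]$. Equality holds for some such $x$, since $L(\delta+u)$ meets $[\delta]$.
\end{proof}

\begin{remark}
Given (REF), (POOL) and (UMO), the infinitary condition (REP) is equivalent to a finitary one: if $\Delta\nm\psi$, then $\Delta+\gamma\nnm\neg\psi$. This says that $L(\Delta+\gamma)$ always meets $L(\Delta)$.

Assume it, and let $L(N\Delta+\Gamma)\subseteq L(\Delta)$. Then $L(N\Delta+\Gamma+\gamma)$ meets $L(\Delta)$, so $L(K\Delta+\Gamma+\gamma)\subseteq L(\Delta)$ for all $K>N$. Thus (REP) follows by induction on $|\Gamma|$.

Conversely, take $u\in L(N\Delta+\gamma)\subseteq L(\Delta)$. Both $\Delta$ and $N\Delta+\gamma$ satisfy \eqref{hall}. An inequality in \eqref{hall} which is strict for $\Delta$ holds for $\Delta+\gamma$ by integrality. One which is tight for $\Delta$ holds for $\gamma$, and so for $\Delta+\gamma$. Hence $u\in L(\Delta+\gamma)$.
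\end{remark}

\section{Continuous spaces of hypotheses}\label{sec:cont}

In estimation the hypotheses often form a continuum. Let $(X,d)$ be a geodesic metric space which is \emph{proper}, meaning that closed balls are compact. For a finite multiset $\Delta$ of points, let $L(\Delta)$ be the nonempty set of minimisers of $\sum_{x\in\Delta}d(\cdot,x)$. This is the \emph{median rule}. We read (UMO) as \eqref{del}.

Recall that $X$ is \emph{hyperconvex} \cite{AP} if every family of closed balls $B(x_i,s_i)$ with $d(x_i,x_j)\le s_i+s_j$ for all $i,j$ has a common point.

\begin{theorem}\label{thm:hyper}
The median rule on a proper geodesic space satisfies \emph{(UMO)} if and only if the space is hyperconvex.
\end{theorem}
\begin{proof}
Let $X$ be hyperconvex and $u\in L(\Delta)$. Use Lemma \ref{lem:lp}, with $E$ the set of points in $\Delta$ and $c=d$. By hyperconvexity every feasible $f$ dominates $d(w,\cdot)$ for some $w\in X$, so $d(u,\cdot)$ is a minimiser. Hence $\Delta$ is paired at $u$, and \eqref{del} follows as in Theorem \ref{thm:main}.

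Conversely, assume \eqref{del}. Here $I(x,y)=\{u:d(x,u)+d(u,y)=d(x,y)\}$ contains $x$ and $y$, so the proofs of (a), (b) and (e) still apply. By compactness it suffices to treat finitely many balls. Let $u$ minimise $\mu(u)=\max_i(d(u,x_i)-s_i)$, and suppose $\mu(u)>0$. The set $S$ of centres attaining this maximum is free at $u$. Take $w\in L(S+(|S|-1)u)$. By (a) and (b), $w\neq u$.

Fix $x\in S$, and let $m$ be a median of $w,u,x$. Moving from $w$ to $m$ lowers $|S|$ of the distances in the sum by $d(w,m)$, namely those to $x$ and to the copies of $u$. It raises each of the other $|S|-1$ by at most that amount. So $m=w$, that is, $w\in I(u,x)$.

A short step from $u$ along a geodesic to $w$ therefore brings us closer to every point of $S$. This lowers $\mu$, a contradiction.
\end{proof}

By Nachbin's theorem \cite{Nachbin}, a $k$-dimensional real normed space is hyperconvex exactly when it is isometric to $\ell_\infty^k$. So among norms on $\mathbb R^k$ only the maximum norm, up to a linear change of coordinates, validates (UMO).

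\section{Conclusion and further work}\label{sec:conclusion}

For regular relations, leaving out one datum anticipates the next datum exactly when the evidence can be assessed two data at a time. In that case the hypotheses carry a graph, which can be read off the consequence relation, and inference minimises distances in it. Table \ref{tab} collects the cases we have met.

\begin{table}[h]
\centering
\begin{tabular}{ll|c}
Degree of rejection & Data & (UMO)\\\hline
counting & negated hypotheses & yes\\
counting, $|\Hy|=3$ & hypotheses & no\\
any finite-valued, $|\Hy|\ge3$ & hypotheses and negations & no\\
distance in a tree & subtrees & yes\\
Hamming distance on $\{0,1\}^3$ & points & no\\
proper geodesic metric & points & iff hyperconvex
\end{tabular}
\medskip
\caption{The validity of (UMO).}\label{tab}
\end{table}

\subsection{Related and future work}
The closest work concerns the median procedure on graphs. McMorris, Mulder and Roberts \cite{MMR} characterise it on cube-free median graphs by anonymity, consistency and a betweenness axiom. For general median graphs they add a convexity axiom, which also refers to profiles with one member left out. For $E=\Hy$, condition (2) of Theorem \ref{thm:main} is the \emph{double-pairing property} of B\'en\'eteau, Chalopin, Chepoi and Vax\`es \cite{BCCV}, a variant of a property from \cite{MMNP}. They show that graphs with this property are bipartite Helly graphs, and that on them the three axioms single out the median.

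In these results the graph is given in advance, the value on pairs is stipulated, pairing is an assumption about the graph, and data are single vertices. Theorem \ref{thm:main} derives the graph, the value on pairs and the pairing from the rules, and allows arbitrary further data. The device of regrouping a profile, used in Lemma \ref{lem:basic}(d), comes from this literature. That finite interval spaces with the properties (d) and (e) arise from graphs is known from the theory of modular interval spaces \cite{BVV}; we include a proof for completeness.

Minimising a sum of distances is a standard method of belief merging, where (POOL) and (c) appear among the postulates of Konieczny and Pino P\'erez \cite{KP}. In voting theory, Young \cite{Young}, Myerson \cite{Myerson} and Pivato \cite{Pivato} derive additive scores from consistency with the help of a neutrality axiom. We assume no symmetry among the hypotheses. For the median of real numbers, the interchangeability of worst-case insertions and deletions is noted by Hammoudeh and Lowd \cite{HL}. Theorem \ref{thm:hyper} determines how far a set-valued form of this observation extends among proper geodesic spaces.

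Theorem \ref{thm:main} leaves out two cases. It requires $\Hy\subseteq E$, and Example \ref{ex:veto} with three hypotheses shows that otherwise (UMO) can hold without pairings. It also does not cover degrees whose infinite values destroy regularity, as happens when a bound on the number of lies is exceeded. A classification in either case would be of interest.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
\emph{Step 1: two hypotheses.} Fix $x$, and write $v\le y$ for $v\in I(x,y)$. By (c) this relation is reflexive, with least element $x$, and by (d) it is transitive. It is antisymmetric, because $v\le y\le v$ gives $v\in I(y,y)$ by (d). Also by (d),
\[
I(v,y)=\{t:v\le t\le y\}\quad\text{whenever }v\le y.
\]
The ends of an edge are comparable, since their median with $x$ is one of them. So the edges of $G$ are exactly the covering pairs of this order.

Suppose $y$ covers distinct $a,b$, and let $m$ be a median of $x,a,b$. Then $m<a$ and $m<b$. Let $m\le t\le a$. From $m\in I(a,b)$ and $t\in I(a,m)$ we get $t\in I(a,b)$ and $m\in I(t,b)$. A median of $t,y,b$ is either $y$ or $b$.
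\begin{itemize}
\item If it is $y$, then $a\in I(t,y)\subseteq I(t,b)$. So $t=a$, by antisymmetry with base point $b$.
\item If it is $b$, then $b\in I(t,y)$ gives $t\le b$. Now $m\in I(t,b)$ gives $t\le m$, so $t=m$.
\end{itemize}
Thus $a$ covers $m$, and likewise $b$ covers $m$. By induction, all maximal chains from $x$ to $y$ have the same length. This length changes by exactly one along each edge. Hence $G$ is connected and bipartite, and these chains are the shortest paths from $x$ to $y$.

\emph{Step 2: a datum and a hypothesis.} Call the members of $L_\alpha(u)=[\alpha]\cap L(\alpha+u)$ the \emph{gates} of $u$ in $\alpha$. By \eqref{gate}, for each $w\in[\alpha]$ there is a gate in $I(u,w)$. So every point of $[\alpha]$ nearest to $u$ is a gate.

We show, for all $u$ at once and by induction on $d(g,g')$, that distinct gates $g,g'$ of $u$ are equally far from it. Let $m$ be a median of $u,g,g'$. By (d), $g$ and $g'$ are gates of $m$, and it suffices to prove $d(m,g)=d(m,g')$. A point of $[\alpha]$ is its own only gate, so both distances are positive. If both equal $1$ we are done.

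Otherwise we may assume that there is $a\in I(m,g')\setminus\{m,g'\}$. Then
\[
d(g,m)<d(g,a)<d(g,g').
\]
Take a gate $g''$ of $a$ in $I(a,g)\subseteq I(g,g')$. The second inequality gives $g''\neq g'$. By (d), $a\in L(\alpha+m)$. By (d) again, $g''$ is a gate of $m$ and $a\in I(g'',m)$. So the first inequality gives $g''\ne g$. The inductive hypothesis yields $d(m,g)=d(m,g'')=d(m,g')$.

The gates are therefore exactly the nearest points. It follows that
\begin{equation}\label{one}
L(\alpha+u)=\{v:d(u,v)+\rho_\alpha(v)=\rho_\alpha(u)\}.
\end{equation}
To see this, let $g$ be a gate of $v$. By (d), $v\in L(\alpha+u)$ if and only if $g$ is a gate of $u$ and $v\in I(u,g)$. The latter condition is equivalent to the equation in \eqref{one}.

\emph{Step 3: two data.} Put $A=[\alpha]\cap L(\alpha+\beta)$ and $B=[\beta]\cap L(\alpha+\beta)$, both nonempty by (c). If $a\in A$ and $b$ is a gate of $a$ in $\beta$, then by (d) $b\in B$ and $a$ is a gate of $b$ in $\alpha$. Hence $\rho_\beta(a)=\rho_\alpha(b)$. The same holds with $\alpha$ and $\beta$ exchanged.

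We claim that $\rho_\beta(a)=\rho_\alpha(b)$ for \emph{all} $a\in A$ and $b\in B$. Take a counterexample with $d(a,b)$ least, say with $\rho_\beta(a)<\rho_\alpha(b)$. Let $a'\in I(b,a)$ be a gate of $b$ in $\alpha$, and let $b'$ be a gate of $a$ in $\beta$. Then $\rho_\beta(a')=\rho_\alpha(b)$ and $\rho_\alpha(b')=\rho_\beta(a)$, so $(a',b')$ is a counterexample too. But
\[
d(a',b')\le d(a',a)+\rho_\beta(a)<d(a',a)+\rho_\alpha(b)=d(a,b).
\]
This proves the claim. Let $c$ be the common value.

Given any $u$, let $a$ be a gate of $u$ in $\alpha$. By \eqref{gate} choose $a'\in A\cap L(\beta+a)$. By \eqref{one},
\[
\rho_\alpha(u)+\rho_\beta(u)=d(a,u)+\rho_\beta(u)\ge\rho_\beta(a)=d(a,a')+c\ge c.
\]
Equality holds throughout exactly when $u\in L(\beta+a)$ and $a\in A$. By (d), this happens exactly when $u\in L(\alpha+\beta)$.
\end{proof}

Call three data a \emph{bad triple} if their extents meet pairwise but have no common point. Its members are distinct, and none is a hypothesis, since hypotheses have singleton extents.

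\begin{lemma}\label{lem:triple}
In a system, suppose that $u\in L_\alpha(\beta+\gamma)$, $u\notin L(\beta+\gamma)$ and $u\notin L(\alpha+\gamma)$. Then $u\in[\beta]$, and $\alpha,\beta,\gamma$ is a bad triple.
\end{lemma}
\begin{proof}
Since $u\in[\alpha]$ and $u\notin L(\alpha+\gamma)$, we have $u\notin[\gamma]$.

Suppose $u\notin[\beta]$, and put $\Theta=2\alpha+\beta+\gamma$. The set $L(N\Theta+\alpha)$ lies in $L(\Theta)$ by (REP), and in $[\alpha]$ by (a). So $u\in L(\Theta)$, by \eqref{restr}.

Now put $\Theta'=N\Theta+\beta+\gamma$, and take $w\in L(\Theta')\subseteq L(\Theta)$. Removing the $2N$ copies of $\alpha$ by (a) and then using (b), we get $L(\Theta')\subseteq[\beta]\cup[\gamma]\cup L(\beta+\gamma)$. So $u\notin L(\Theta')$. It follows that $w\notin[\alpha]$, since otherwise (POOL) would give $L(\Theta)=L(\Theta'+2\alpha)\subseteq L(\Theta')$.

Removing $\beta$ from $\Theta$ by \eqref{del} places $w$ in $L(2\alpha+\gamma)$, $L(2\alpha)$ or $L(\alpha+\gamma)$. The first two sets lie in $[\alpha]$, so $w\in L(\alpha+\gamma)$. In the same way $w\in L(\alpha+\beta)$. By (POOL), $u\in L(\Theta)\subseteq L(\alpha+\gamma)$, a contradiction. This proves the first assertion, and so $[\alpha]$ meets $[\beta]$.

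By (c) for $L_\alpha$, choose $v\in L_\alpha(\beta+\gamma)\cap L_\alpha(\gamma)$. If $v\in L(\beta+\gamma)$, then \eqref{restr} gives $u\in L(\beta+\gamma)$. If $v\in L(\alpha+\beta)$, then $v\in L_\alpha(\beta)\cap L_\alpha(\gamma)$, and (POOL) gives $u\in L_\alpha(\gamma)\subseteq L(\alpha+\gamma)$. Both are impossible. So the first assertion applies to $v$, with $\beta$ and $\gamma$ exchanged, and gives $v\in[\gamma]$. Thus $[\alpha]$ meets $[\gamma]$.

Since $u\in[\beta]\cap L(N\alpha+\beta+\gamma)$, we have $u\in L_\beta(N\alpha+\gamma)$. By (c) and (POOL) for $L_\beta$, this set lies in $L_\beta(\alpha+\gamma)$. So our assumptions also hold with $\alpha$ and $\beta$ exchanged, and $[\beta]$ meets $[\gamma]$.

Finally, a point common to all three extents would give $u\in L_\alpha(\beta+\gamma)\subseteq[\gamma]$, which is false.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
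We use induction on $|\Hy|$, assuming the result for all systems with fewer hypotheses. Fix $u$, and suppose that $\Delta$ is minimal under inclusion among multisets which have $u\in L(\Delta)$ but are not paired at $u$. Steps 1--3 show that $\Delta$ contains a bad triple. Step 4 shows that there are no bad triples.

\emph{Step 1: $\Delta=\Gamma+\zeta$, where $\Gamma$ is nonempty and paired at $u$, and $u\notin L(\zeta+\delta)$ for every $\delta\in\Delta$.}

Take $S$ violating \eqref{hall}. Since $(S\setminus S^u)^u\subseteq S^u\setminus S$, the set $S\setminus S^u$ violates it too. So we may assume $S\cap S^u=\emptyset$. Deleting a member of $S^u$ and at most one other datum preserves the violation. By \eqref{del} and minimality, then, $\Delta(S^u)=0$. Any $\zeta\in S$ occurring in $\Delta$ has the stated property. In particular $u\notin[\zeta]$, and $\Gamma=\Delta-\zeta$ has at least two members.

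Apply \eqref{del} to $\Delta$, removing any $\delta\in\Gamma$. By minimality the result is paired at $u$, so it does not contain $\zeta$. Hence it is $\Gamma-\delta$. Adding the inequalities \eqref{hall} for $\Gamma-\delta$, over all occurrences $\delta$ in $\Gamma$, we obtain \eqref{hall} for $(|\Gamma|-1)\Gamma$. So $\Gamma$ is paired at $u$.

\emph{Step 2: $u\in[\alpha]$ for some $\alpha\in\Gamma$.}

First note that
\begin{equation}\label{forbid}
L(\Gamma)\cap[\zeta]=\emptyset\qquad\text{and}\qquad L(\Gamma)\cap L(\zeta+u)\subseteq\{u\}.
\end{equation}
The first holds by (POOL), as $u\notin[\zeta]$. For the second, any $v\in L(\Gamma)\cap L(\zeta+u)$ has $L(\Gamma+\zeta+u+v)=\{v\}$, whereas $u\in L(\Delta)\cap L(u+v)$.

Suppose $u\notin[\alpha]$ for all $\alpha\in\Gamma$. Then each $\{\alpha,\zeta\}$ is free at $u$, so (f) gives a point other than $u$ in $L(\alpha+u)\cap L(\zeta+u)$. Let $n_\alpha$ be the neighbour of $u$ on a shortest path to that point. By (d),
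\[
n_\alpha\in L(\alpha+u)\cap L(\zeta+u).
\]
Let $M=\{n_\alpha:\alpha\in\Gamma\}$, and let $J$ be the intersection of the sets $I(a,b)$ over distinct $a,b\in M$.

Let $\alpha,\beta\in\Gamma$ be partners. By (d), $n_\alpha\in L(\alpha+\beta)$ and $u\in L(n_\alpha+\beta)$. By (d) again, $n_\beta\in L(n_\alpha+\beta)$ and $u\in I(n_\alpha,n_\beta)$. So $n_\alpha\neq n_\beta$, and
\[
I(n_\alpha,n_\beta)\subseteq L(n_\alpha+\beta)\subseteq L(\alpha+\beta).
\]
Hence $|M|\ge2$ and, by \eqref{inter}, $J\subseteq L(\Gamma)$. If $|M|=2$ then $M\subseteq J$, contrary to \eqref{forbid}.

So $|M|\ge3$. The members of $M$ are pairwise at distance $2$, as $G$ is bipartite. Choose $n\in M$, outside $[\zeta]$ if possible, and put $M'=M\setminus\{n\}$. Then $M'$ is free at $n$. Since $|M'|\ge2$, any $v\neq n$ in $\bigcap_{a\in M'}I(a,n)$ is adjacent to all of $M$, and so lies in $J$.
\begin{itemize}
\item Suppose $M\subseteq[\zeta]$. Applying (f) to $M'$ in the system $L_\zeta$ gives such a $v$ in $[\zeta]$. This contradicts \eqref{forbid}.
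\item Suppose $n\notin[\zeta]$. For $a\in M'$ we have $n\notin L(\zeta+a)$, since otherwise $a\in L(\zeta+u)$ and (d) would give $a\in I(n,u)=\{n,u\}$. So $M'\cup\{\zeta\}$ is free at $n$, and (f) gives $v\in J\cap L(\zeta+n)$. By (d), $v\in L(\zeta+u)$ and $n\in I(v,u)$, so $v\neq u$. This contradicts \eqref{forbid}.
\end{itemize}

\emph{Step 3: $\Delta$ contains a bad triple.}

Take $\alpha\in\Gamma$ with $u\in[\alpha]$. If $[\alpha]=\Hy$, then $L(\Delta-\alpha)=L(\Delta)$. This contradicts minimality, as $\Delta-\alpha$ still contains $\zeta$. So the inductive hypothesis applies to $L_\alpha$. Since $u\in L_\alpha(\Delta)$, there is $\beta\in\Delta$ with $u\in L_\alpha(\beta+\zeta)$. By Step 1 and Lemma \ref{lem:triple}, the triple $\alpha,\beta,\zeta$ is bad.

As $u$ was arbitrary, we have shown that any multiset $\Lambda$ containing no bad triple is paired at every member of $L(\Lambda)$.

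\emph{Step 4: there is no bad triple.}

Suppose $\alpha,\beta,\gamma$ is bad. Using in turn (c) for $L_\alpha$, then \eqref{gate} for $L_\beta$, and then (REP), choose afresh
\begin{align*}
u&\in[\alpha]\cap[\beta]\cap L_\alpha(\beta+\gamma),\\
w&\in[\beta]\cap[\gamma]\cap L(\gamma+u),\\
v&\in L(N(\alpha+\gamma)+u+w)\subseteq[\alpha]\cap[\gamma].
\end{align*}
These three hypotheses are distinct. Moreover $v\notin I(u,w)$, since otherwise (d) would give $w\in L(v+\gamma)=\{v\}$.

The multiset $N(\alpha+\gamma)+u+w$ contains no bad triple, so it is paired at $v$. The partner of $u$ is not $u$ or $w$. Nor is it $\alpha$, because $L(\alpha+u)=\{u\}$. So it is $\gamma$, and similarly the partner of $w$ is $\alpha$. Thus $v\in L(\gamma+u)$ and $v\in L(\alpha+w)$. From $u\in L_\alpha(\gamma+\beta)$ and $v\in L_\alpha(\gamma+u)$, (d) for $L_\alpha$ gives $u\in L(\beta+v)$.

Let $m$ be a median of $u,v,w$. Applying (d) to $v\in L(\alpha+w)$, $w\in L(\gamma+u)$ and $u\in L(\beta+v)$, we get
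\begin{equation}\label{cycle}
v\in[\gamma]\cap L(\alpha+m),\qquad w\in[\beta]\cap L(\gamma+m),\qquad u\in[\alpha]\cap L(\beta+m).
\end{equation}
Put $\Pi=\alpha+\beta+\gamma+3m$, and take
\[
t\in L(N\Pi+\alpha)\subseteq L(\Pi)=L(\alpha+m)\cap L(\beta+m)\cap L(\gamma+m).
\]
Removing the $3N$ copies of $m$ by (a) and then using (b), we get $t\in L(\delta+\delta')=[\delta]\cap[\delta']$ for some $\delta,\delta'\in\{\alpha,\beta,\gamma\}$. So $t$ lies in at least one of the three extents.

If $t\in[\alpha]$, then (POOL) and \eqref{cycle} give
\[
t\in[\alpha]\cap L(\gamma+m)=L(\alpha+\gamma+m)=[\gamma]\cap L(\alpha+m),
\]
so $t\in[\gamma]$. In the same way $t\in[\gamma]$ implies $t\in[\beta]$, and $t\in[\beta]$ implies $t\in[\alpha]$. Hence $t$ lies in all three extents, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP} N. Aronszajn and P. Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. \emph{Pacific J. Math.} 6, 1956.
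\bibitem{BCH} P. Baldi, E. A. Corsi and H. Hosni. A logical framework for data-driven reasoning. arXiv:2408.12346, 2024.
\bibitem{BVV} H.-J. Bandelt, M. van de Vel and E. Verheul. Modular interval spaces. \emph{Math. Nachr.} 163, 1993.
\bibitem{BCCV} L. B\'en\'eteau, J. Chalopin, V. Chepoi and Y. Vax\`es. ABC(T)-graphs: an axiomatic characterization of the median procedure in graphs with connected and $G^2$-connected medians. arXiv:2206.03587, 2022.
\bibitem{Dress} A. W. M. Dress. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. \emph{Adv. Math.} 53, 1984.
\bibitem{HL} Z. Hammoudeh and D. Lowd. Reducing certified regression to certified classification for general poisoning attacks. arXiv:2208.13904, 2022.
\bibitem{KP} S. Konieczny and R. Pino P\'erez. Merging information under constraints: a logical framework. \emph{J. Logic Comput.} 12, 2002.
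\bibitem{MMNP} F. R. McMorris, H. M. Mulder, B. Novick and R. C. Powers. An ABC-problem for location and consensus functions on graphs. \emph{Discrete Appl. Math.} 207, 2016.
\bibitem{MMR} F. R. McMorris, H. M. Mulder and F. S. Roberts. The median procedure on median graphs. \emph{Discrete Appl. Math.} 84, 1998.
\bibitem{Myerson} R. B. Myerson. Axiomatic derivation of scoring rules without the ordering assumption. \emph{Soc. Choice Welf.} 12, 1995.
\bibitem{Nachbin} L. Nachbin. A theorem of the Hahn--Banach type for linear transformations. \emph{Trans. Amer. Math. Soc.} 68, 1950.
\bibitem{Pivato} M. Pivato. Variable-population voting rules. \emph{J. Math. Econom.} 49, 2013.
\bibitem{Young} H. P. Young. Social choice scoring functions. \emph{SIAM J. Appl. Math.} 28, 1975.
\end{thebibliography}
\end{document}
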